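\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=20mm, bottom=20mm, left=30mm, right=30mm]{geometry}

\newcommand{\rats}{\mathbb{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cons}{\mathcal{K}}
\newcommand{\distmap}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[defn]{Remark}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{eg}[defn]{Example}

\begin{document}

\title[Votewise and Wasserstein distances]{From $\ell^p$-votewise distances to Wasserstein distances by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite-valued distance between rankings extends to elections by taking the $\ell^p$ mean over the voters. Hadjibeyli and Wilson showed that, once elections with equal vote shares are identified, the resulting quotient distance on the rational points of the vote simplex is the $p$-Wasserstein distance.

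We give a short, self-contained proof. The main step is to multiply an arbitrary optimal coupling by a number of voters supplied by the pigeonhole principle, and round each entry to the nearest integer. This produces a pair of elections with exactly the right vote shares and exactly the optimal cost. No limit, extreme point, matching theorem or duality is needed. The proof covers $1\leq p\leq\infty$, and the distance on rankings need not be symmetric or separate points.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}

This note concerns two ways of measuring how far apart two elections are, when all that matters is the share of the vote received by each ranking.

The first comes from \emph{distance rationalizability}, in which a voting rule returns the outcome of the nearest election exhibiting a consensus. The \emph{votewise} distances of Elkind, Faliszewski and Slinko \cite{EFS2015} compare two elections voter by voter and combine the results by a norm. They induce \emph{quotient distances} on the simplex of vote shares, the setting favoured by Young \cite{Youn1975} and Saari \cite{Saar1994}. The second comes from optimal transport, where vote shares are treated as divisible mass and compared by a \emph{Wasserstein distance} \cite{Vill2008}.

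The central result of Hadjibeyli and Wilson \cite[Prop.~3.21]{HaWi} is that the two agree for normalized $\ell^p$-votewise distances built from a finite distance on rankings. The Hamming case had been noted by Mossel, Procaccia and R\'acz \cite[Lemma 3.2]{MPR2013}. The proof in \cite{HaWi} first shortens paths of elections by repeatedly cloning and relabelling voters. It then faces the real obstacle: a transport plan may move irrational amounts of mass, whereas voters are indivisible. This is handled by passing to the limit along rational plans with the same marginals. Such plans do exist, but this is asserted there without proof.

The other approaches to this obstacle that we know of use the structure of a linear program. One can show that the optimum occurs at a vertex and that the vertices are rational \cite{Schr1986}. One can also invoke the Birkhoff--von Neumann theorem, as Fritz and Perrone do when identifying unordered samples isometrically with their empirical measures for $p=1$ \cite[Lemma 3.1.1, Prop.~3.2.3]{FrPe}. Harms, Michor, Pennec and Sommer \cite[Lemma 4.7]{HMPS} give this identification for finite $p$ over path-metric spaces. The underlying fact about assignments has elementary proofs, by eliminating cycles from the support of a plan (see Vayer \cite[Section 2]{Vaye2026}) or through the dual problem (see Brezis \cite{Brez2018}).

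\subsection{Outline of paper and our contribution}
\label{ss:contrib}

Section~\ref{s:defs} fixes notation. Section~\ref{s:simplex} proves the result of Hadjibeyli and Wilson as Proposition~\ref{prop:main}, including the case $p=\infty$ and the fact that a single pair of elections attains the distance.

The simplification is that we neither search for a special optimal plan nor pass to a limit. We are free to choose the number of voters, and for a suitable choice \emph{any} given optimal plan can be rounded entry by entry. The marginals survive because two integers less than $1$ apart are equal. Optimality survives because rounding at most doubles a nonnegative number. Besides the pigeonhole principle, the whole proof uses only Minkowski's inequality and the existence of a minimum on a compact set.

The ingredients are classical. The lower bound is the gluing argument of optimal transport \cite[Ch.~1 and 6]{Vill2008}, applied to a whole path at once, and it takes the place of path shortening. The pigeonhole step is Dirichlet's proof of simultaneous approximation \cite[Ch.~XI]{HaWr}. The principle that such approximations preserve linear relations with small integer coefficients was exploited by Frank and Tardos \cite{FrTa1987}. Our contribution is to combine this principle with a midpoint argument so as to obtain optimal elections directly. We have not seen this done elsewhere.

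For completeness, Section~\ref{s:ties} gives direct proofs of the two principal conclusions of \cite{HaWi} about ties. The positive one needs finite $p$ and a generalized unanimity consensus whose choices are distinguished by the distance. The negative one concerns $p=1$, a metric on rankings, and at least three candidates. Section~\ref{s:future} discusses what the shorter proof gives up.

\section{Basic definitions} \label{s:defs}

We keep to the terminology of \cite{HaWi}.

\begin{defn}
Let $C$ be a set of $m$ \hl{candidates}, and let $S=L(C)$ be the set of its $M=m!$ \hl{rankings} (strict linear orders). An \hl{election} is a triple $E=(C,V,\pi)$, where $V$ is a nonempty finite subset of a fixed infinite set of \hl{voters} and $\pi:V\to S$ records their votes.
\end{defn}

\begin{defn}
A \hl{finite distance} on $S$ is a function $d:S\times S\to[0,\infty)$ such that $d(t,t)=0$ and $d(t,w)\leq d(t,u)+d(u,w)$ for all $t,u,w\in S$. It is a \hl{metric} if it is also symmetric and positive on pairs of distinct rankings.
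\end{defn}

For a random variable $Z\geq 0$ on a finite probability space, write $\|Z\|_p=(\mathbb{E}Z^p)^{1/p}$ when $1\leq p<\infty$. Let $\|Z\|_\infty$ be the largest value that $Z$ takes with positive probability.

\begin{defn} (votewise distances)
Let $d$ be a finite distance on $S$ and $1\leq p\leq\infty$. The \hl{normalized $\ell^p$-votewise distance} from $E=(C,V,\pi)$ to $E'=(C,V,\pi')$ is
$$
d_*^p(E,E')=\|d(\pi(v),\pi'(v))\|_p ,
$$
where $v$ is uniformly distributed on $V$. Elections with different voter sets are at distance $\infty$.
\end{defn}

\begin{remark}
With $n$ voters this is $n^{-1/p}$ times the usual $\ell^p$-votewise distance, which is the normalization used in the proof of \cite[Prop.~3.21]{HaWi}. The factor $1/n$ printed in \cite[Remark 3.20]{HaWi} must be read in this way. Taken literally for $p>1$, it would let us make distances arbitrarily small by cloning voters.
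\end{remark}

\section{Distances on the simplex}
\label{s:simplex}

Let $\Delta\subset\reals^S$ be the simplex of probability distributions on $S$. The \hl{vote distribution} $\distmap(E)\in\Delta$ lists the fraction of the voters of $E$ who hold each ranking. The image of $\distmap$ is the set $\Delta^\rats$ of rational points of $\Delta$.

\subsection{Quotient distances}

In the quotient we pay for changing votes, but may jump free of charge between elections with the same vote distribution.

\begin{defn}
Let $x,y\in\Delta^\rats$. An \hl{admissible path} from $x$ to $y$ is a sequence of $k\geq 1$ pairs of elections $(E_1,E_1'),\dots,(E_k,E_k')$ such that
$$
\distmap(E_1)=x,\qquad \distmap(E_i')=\distmap(E_{i+1})\quad(1\leq i<k),\qquad \distmap(E_k')=y.
$$
Its \hl{length} is $\sum_i d_*^p(E_i,E_i')$. The \hl{quotient distance} $\overline{d_*^p}(x,y)$ is the infimum of these lengths.
\end{defn}

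\subsection{The Wasserstein distance}

\begin{defn}
A \hl{coupling} of $x,y\in\Delta$ is a nonnegative matrix $A=(A_{tu})_{t,u\in S}$ with row sums $x_t$ and column sums $y_u$. Its \hl{cost} is $c_p(A)=\|d(X,Y)\|_p$, where $(X,Y)$ has distribution $A$. Explicitly,
$$
c_p(A)^p=\sum_{t,u}A_{tu}\,d(t,u)^p\quad(p<\infty),\qquad c_\infty(A)=\max\{d(t,u): A_{tu}>0\}.
$$
The \hl{Wasserstein distance} $d_W^p(x,y)$ is the least cost of a coupling of $x$ and $y$. A coupling with this cost is \hl{optimal}.
\end{defn}

Optimal couplings exist. Indeed, the couplings form a compact set containing $(x_ty_u)_{t,u}$, the cost is continuous if $p<\infty$, and it takes finitely many values if $p=\infty$. We can now prove the main result.

\begin{prop}
\label{prop:main}
Let $d$ be a finite distance on $L(C)$ and let $1\leq p\leq\infty$. Then for all $x,y\in\Delta^\rats$,
$$
\overline{d_*^p}(x,y)=d_W^p(x,y).
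$$
Moreover, this value equals $d_*^p(E,E')$ for some elections with $\distmap(E)=x$ and $\distmap(E')=y$.
\end{prop}

\begin{proof}
\emph{No path is shorter than $d_W^p(x,y)$.} Take an admissible path of finite length, so that $E_i=(C,V_i,\pi_i)$ and $E_i'=(C,V_i,\pi_i')$. Choose $v_1$ uniformly from $V_1$, and then successively choose $v_{i+1}$ uniformly from the voters of $E_{i+1}$ who hold the ranking $\pi_i'(v_i)$. By induction each $v_i$ is uniform on $V_i$: a ranking with share $z>0$ in $E_i'$ has $z|V_{i+1}|$ holders in $E_{i+1}$, and each is chosen with probability $z/(z|V_{i+1}|)$. Hence the distribution of $(\pi_1(v_1),\pi_k'(v_k))$ is a coupling of $x$ and $y$. Since $\pi_i'(v_i)=\pi_{i+1}(v_{i+1})$, the triangle inequalities for $d$ and for $\|\cdot\|_p$ give
$$
d_W^p(x,y)\leq\|d(\pi_1(v_1),\pi_k'(v_k))\|_p\leq\sum_{i=1}^k\|d(\pi_i(v_i),\pi_i'(v_i))\|_p=\sum_{i=1}^k d_*^p(E_i,E_i').
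$$

\emph{One pair of elections attains $d_W^p(x,y)$.} Let $A$ be any optimal coupling, and let $q$ be a common denominator of the coordinates of $x$ and $y$. Cut $[0,1)$ into $2M$ equal half-open intervals. By the pigeonhole principle, two of the matrices $qA,2qA,3qA,\dots$ have their fractional parts in the same intervals, entry by entry. Subtracting them, we obtain a positive multiple $n$ of $q$ and an integer matrix $B$ with
\begin{equation}
\label{eq:round}
|B_{tu}-nA_{tu}|<\frac{1}{2M}\qquad\text{for all } t,u\in S.
\end{equation}
Corresponding row or column sums of $B$ and $nA$ are integers less than $1/2$ apart, so they are equal. Also $0\leq B\leq 2nA$ entrywise, because an integer within $1/2$ of a number $a\geq0$ is $0$ if $a<1/2$, and lies in $[0,2a]$ otherwise. Thus
$$
B/n\qquad\text{and}\qquad 2A-B/n
$$
are both couplings of $x$ and $y$, and their midpoint is $A$. If $p<\infty$, then $A$ minimizes the linear function $c_p^p$, so both are optimal. If $p=\infty$, then $B/n$ is optimal because it vanishes wherever $A$ does.

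Now take $n$ voters, and for each $t,u$ let $B_{tu}$ of them vote $t$ in $E$ and $u$ in $E'$. Then $\distmap(E)=x$, $\distmap(E')=y$ and $d_*^p(E,E')=c_p(B/n)=d_W^p(x,y)$.
\end{proof}

\begin{remark}
We did not assume the triangle inequality for $d_W^p$. On $\Delta^\rats$ it follows from Proposition~\ref{prop:main} by concatenating paths. The reduction to paths with $k=1$, which is the starting point in \cite[Prop.~3.15]{HaWi}, is likewise a consequence for these distances.
\end{remark}

\begin{eg}
We use the data of \cite[Example 3.23]{HaWi}. Let $p=1$ and let $d$ count swaps of adjacent candidates. Let $x$ give shares $2/5,3/5$ to $abc,bac$, and let $y$ give shares $2/5,3/5$ to $bac,cba$. On these rows and columns, the distances and the couplings are
$$
\begin{pmatrix}1&3\\0&2\end{pmatrix}
\qquad\text{and}\qquad
A=\frac15\begin{pmatrix}\theta&2-\theta\\2-\theta&1+\theta\end{pmatrix},\quad 0\leq\theta\leq2.
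$$
Every coupling costs $8/5$, so we may start from the irrational one with $\theta=\sqrt2$. Then \eqref{eq:round} holds with $n=25$:
$$
25A\approx\begin{pmatrix}7.07&2.93\\2.93&12.07\end{pmatrix},\qquad
B=\begin{pmatrix}7&3\\3&12\end{pmatrix}.
$$
The $25$ voters described by $B$ make $7+9+24=40$ swaps, which is $8/5$ per voter.
\end{eg}

\section{Tied sets and decisiveness}
\label{s:ties}

We turn to the two conclusions of \cite{HaWi} about ties. The ideas in this section are theirs, and we only remove the intermediate steps. Write $L_s(C)$ for the set of ordered lists of $s$ distinct candidates, where $1\leq s\leq m$.

\subsection{Hyperplane rules}

\begin{defn}
A \hl{consensus} $\cons$ is a family of disjoint sets of elections $\cons_r$, $r\in L_s(C)$, not all empty. The rule $\R(\cons,d_*^p)$ selects at $E$ those $r$ which minimize $d_*^p(E,\cons_r)=\inf_{E'\in\cons_r}d_*^p(E,E')$. The pair $(\cons,d_*^p)$ \hl{distinguishes consensus choices} if $d_*^p(E,E')>0$ whenever $E\in\cons_r$, $E'\in\cons_{r'}$ and $r\neq r'$. We call $\cons$ a \hl{generalized unanimity} consensus if each $\cons_r$ is the set of elections all of whose votes lie in a given set $S_r\subseteq S$.
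\end{defn}

Distinguishing consensus choices is a standing assumption in \cite[Def.~2.15]{HaWi}. Normalizing the votewise distance has no effect on the rule.

\begin{defn}
A rule depending only on $\distmap(E)$ is a \hl{hyperplane rule} if there are finitely many hyperplanes, none containing $\Delta$, such that the rule is single-valued and constant on the rational points of each component of their complement in $\Delta$.
\end{defn}

\begin{prop}[{\cite[Cor.~6.9]{HaWi}}]
Let $d$ be a finite distance on $L(C)$ and let $1\leq p<\infty$. If $\cons$ is a generalized unanimity consensus and $(\cons,d_*^p)$ distinguishes consensus choices, then $\R(\cons,d_*^p)$ is a hyperplane rule.
\end{prop}

\begin{proof}
Outcomes with $S_r=\emptyset$ never win, so we discard them. The cheapest way to reach $\cons_r$ is to move each vote to a nearest member of $S_r$. Hence $d_*^p(E,\cons_r)^p=f_r(\distmap(E))$ for the linear form
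$$
f_r(x)=\sum_{t\in S}x_t\min_{u\in S_r}d(t,u)^p .
$$
Let $r\neq r'$. At the corner of $\Delta$ given by any $t\in S_r$ we have $f_r=0<f_{r'}$, by the hypothesis applied to elections with one voter. So $f_r=f_{r'}$ defines a hyperplane not containing $\Delta$. On each component of the complement of these hyperplanes, every difference $f_r-f_{r'}$ has a constant nonzero sign. The minimizer there is therefore unique and constant.
\end{proof}

\subsection{Large boundary}

When $p=1$, a consensus made of isolated points of $\Delta$ can produce ties on a set with nonempty interior in $\Delta$. The following is a form of \cite[Cor.~5.5]{HaWi}.

\begin{prop}
Let $m\geq3$, let $d$ be a finite metric on $L(C)$, and let $0<\epsilon<1/M$. There are distinct points $y^r\in\Delta$, $r\in L_s(C)$, such that $d_W^1(x,y^r)$ is independent of $r$ whenever all coordinates of $x\in\Delta$ are at least $\epsilon$. If $d$ takes rational values, the $y^r$ can be chosen in $\Delta^\rats$.
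\end{prop}

\begin{proof}
Fix distinct rankings $\rho,\sigma,\tau$ and put $f(x)=\sum_t x_t\,d(t,\rho)$. Since $d(t,u)\geq d(t,\rho)-d(u,\rho)$, every coupling of $x$ and $y$ costs at least $f(x)-f(y)$. If $x_t\geq y_t$ for all $t\neq\rho$, this bound is attained by sending each surplus $x_t-y_t$ to $\rho$ and leaving all other mass in place.

Choose a rational $\eta$ with $0<\eta\leq\epsilon\min\{d(\sigma,\rho),d(\tau,\rho)\}$ and distinct rationals $\lambda_r\in[0,1]$. Let $y^r$ put mass $\lambda_r\eta/d(\sigma,\rho)$ on $\sigma$, mass $(1-\lambda_r)\eta/d(\tau,\rho)$ on $\tau$, and the rest on $\rho$. Then $f(y^r)=\eta$ and $y^r_t\leq\epsilon$ for $t\neq\rho$. For $x$ as in the statement, it follows that $d_W^1(x,y^r)=f(x)-\eta$ for every $r$.
\end{proof}

\section{Discussion and future work}
\label{s:future}

The proof of Proposition~\ref{prop:main} shows where each hypothesis is used.
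\begin{itemize}
\item The triangle inequality for $d$ serves only to show that long paths give no advantage. The rounding works for any nonnegative real costs.
\item The rationality of $x$ and $y$ makes the row and column sums of $nA$ integers, so that the rounding errors in each row and column must cancel.
\item Symmetry of $d$ and positivity on distinct rankings play no part.
\end{itemize}

What we give up is a good bound on the number of voters. The pigeonhole argument guarantees only $n\leq q(2M)^{M^2}$, whereas the Birkhoff--von Neumann theorem shows that $n=q$ suffices. The quotient distance does not depend on the size of the electorate, so this extra information is not needed for Proposition~\ref{prop:main}. For computing optimal elections, however, matching algorithms remain the appropriate tool. It would be interesting to know whether the value $n=q$ can be reached by an equally direct argument.

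\end{document}
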